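\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}

\title{The Group Lasso with bounded covariates: a logarithmic loss in the worst case and a convex penalty that removes it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study group sparse regression with $n$ observations, $G$ groups and $\gamma$ coefficients in the active groups. The covariates are only assumed to be bounded and to satisfy the population Group Stabil condition, a restricted eigenvalue condition on the true support. The expected prediction error is $\tau=\gamma\log G/n$. We prove that the Lasso and the Group Lasso do not always achieve it. For Gaussian responses, groups of equal size, $\gamma^{10}\le G\le\exp(\gamma^{1/4})$ and $C\gamma\log G\le n\le G$, their worst-case error under the best tuning has order exactly $\tau(1+\tau\log\gamma)$. The lower bound also holds for the Elastic net. In this range, uniform consistency therefore requires $n\gg\gamma\log G\sqrt{\log\gamma}$, and the error can diverge for all tuning parameters while $\tau\to0$. We then show that a small entropy term in the penalty removes the loss. In generalized linear models whose variance function is bounded above and below on the range of the true predictor, with subexponential errors, the resulting convex estimator has error of order $\gamma\log(Gn)/n$, in mean on an event of high probability, as soon as $n\gtrsim\gamma\log(Gn)$. No bound on the norm of the parameter is needed. For Gaussian responses and some orthonormal bounded designs, no estimator works with fewer than a constant times $\gamma\log p$ observations, where $p$ is the number of covariates.
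\end{abstract}

\section{\textbf{Introduction}}

The Lasso \cite{TIB}, the Group Lasso \cite{YL} and the Elastic net \cite{ZH} are the standard convex methods for regression with many covariates. Their theory is usually summarized by one rule: under a restricted eigenvalue condition, $s$ relevant variables among $p$ can be estimated with squared error $s\log p/n$, once $n$ exceeds a multiple of $s\log p$. This rule is a theorem for the in-sample error when the condition is imposed on the observed design \cite{BRT,LPVT}. It is also a theorem when the condition is imposed on the covariance of a Gaussian or sub-Gaussian random vector \cite{RWY,RZ}.

A bound on each covariate is a much weaker requirement than sub-Gaussianity of the whole vector, and it is easy to check. Following van de Geer \cite{VDG} and Bunea \cite{BUN}, Blaz\`ere, Loubes and Gamboa \cite{BLG} analyzed the Group Lasso and the Elastic net in generalized linear models with bounded covariates. They assumed a population restricted eigenvalue condition on the true support, called the Group Stabil condition. They obtained the rate $\gamma\log G/n$ and concluded that about $\gamma\log G$ observations are needed. However, their constants depend on an upper bound $B$ for the group norm of the parameter, exponentially so in Poisson regression. When $B$ is fixed, prediction consistency does not require sparsity at all \cite{BVDG}. The question left open is whether the rule holds without such a bound.

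The usual approach is to transfer the eigenvalue condition from the population to the sample. For bounded covariates this costs logarithmic factors. Rudelson and Zhou \cite{RZ} need about $s\log p\log^3(s\log p)$ observations. Haviv and Regev \cite{HR} and Brugiapaglia, Dirksen, Jung and Rauhut \cite{BDJR} need $s\log^2s\log p$. Burstein, Iosevich and Krause \cite{BIK} recently saved a further logarithm for Fourier and Hadamard matrices. B\l asiok et al.\ \cite{BLLMR} showed that one extra logarithm is necessary for the restricted isometry property. Their bad signal is chosen after the design has been drawn, so their result does not apply to a fixed parameter. For a fixed parameter, Cand\`es and Plan \cite{CP} showed that $s\log p$ observations suffice with isotropic covariates, with additional logarithms in the error bound. Kueng and Gross \cite{KG} treated noiseless anisotropic designs under conditions on the inverse covariance. Multistage stochastic methods \cite{ANW} use about $s\log p$ observations for each halving of the error, so their sample size grows with the norm of the parameter.

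These results suggest that, for a fixed parameter, the extra logarithms come from the proofs. We show that one of them comes from the estimator. Put $\tau=\gamma\log G/n$.
\begin{itemize}
\item In the Gaussian linear model, and in the range of dimensions stated in the abstract, the worst-case prediction error of the Group Lasso has order $\tau(1+\tau\log\gamma)$ (Theorems \ref{th:upper} and \ref{th:lower}). The lower bound holds for one fixed parameter, for every common group size including one, and simultaneously for all tuning parameters of the Elastic net.
\item A convex perturbation of the penalty, which we call the Entropic net, has error of order $\gamma\log(Gn)/n$ once $n\gtrsim\gamma\log(Gn)$ (Theorem \ref{th:net}). This holds in mean on an event of high probability, for the generalized linear models of Section \ref{s:model}.
\item A sample size of order $\gamma\log p$ is necessary in the worst case for every estimator, even when the groups are large (Proposition \ref{prop:all}).
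\end{itemize}
The lower bounds for the Lasso that we know of use designs with a vanishing restricted eigenvalue \cite{DHL,ZWJ} or with heavy tails \cite{LM}. In our example the bound on the covariates and the restricted eigenvalue are both numerical constants.

Several ingredients are borrowed. Entropy penalties and $\ell_q$ penalties with $q$ close to one were studied by Koltchinskii \cite{KOL1,KOL2}. That a strongly convex penalty gives leave-one-out stability is due to Bousquet and Elisseeff \cite{BE}; see also \cite{SST}. Our dual certificates adapt the golfing scheme of Gross \cite{GRO} and of Cand\`es and Plan \cite{CP}. The new step in the upper bound is to build a certificate for the \emph{next observation}. Stability then requires curvature of the penalty only on the inactive groups, where the estimator is small. This is why the norm of the parameter disappears.

Section \ref{s:model} introduces the model and the estimators. Section \ref{s:main} states the upper and lower bounds. Section \ref{s:app} treats Poisson regression and the sample size needed by an arbitrary estimator. The longer proofs are in the Appendix.

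\section{\textbf{Group sparse generalized linear models}}\label{s:model}

\subsection{\textbf{The model}}

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)\in\R^p\times\R$. Given $X$, the response has density $\exp(y\theta-\psi(\theta))$ with respect to a fixed measure, where $\theta=X^T\beta^*$ lies in the natural parameter space $\Theta$. The error $\varepsilon=Y-\psi'(X^T\beta^*)$ is centered given $X$.

The coordinates are partitioned into $G$ groups of sizes $d_1,\dots,d_G$, and $\beta^g$ is the part of $\beta$ in group $g$. The group norm and its dual are
$$\|\beta\|_R=\sum_g\sqrt{d_g}\,\|\beta^g\|_2,\qquad |z|_*=\max_g\|z^g\|_2/\sqrt{d_g}.$$
Let $H=\{g:\beta^{*g}\ne0\}$, assumed nonempty, and $\gamma=\sum_{g\in H}d_g$. The vectors $\delta_H$ and $\delta_{H^c}$ are the restrictions of $\delta$ to the active and inactive groups, completed by zeros when needed. We write
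$$\|\delta\|_\Sigma^2=\delta^T\Sigma\delta\quad\text{with }\Sigma=\E XX^T,\qquad \|\delta\|_n^2=\frac1n\sum_{i=1}^n(X_i^T\delta)^2.$$
As in \cite{BLG}, the prediction error of $\hat\beta$ is $\|\hat\beta-\beta^*\|_\Sigma^2$. Our assumptions are the following.
\begin{itemize}
\item (H.1): $\|X\|_\infty\le L$ almost surely.
\item (H.2): there is a closed interval $I\subset\mathrm{Int}(\Theta)$ such that $X^T\beta^*\in I$ almost surely and $0<a\le\psi''\le b$ on $I$. Moreover $\E(|\varepsilon|^j\mid X)\le j!\,\sigma^j/2$ for all $j\ge2$.
\item (GS): there is $k>0$ such that $\|\delta\|_\Sigma^2\ge k\|\delta_H\|_2^2$ whenever $\|\delta_{H^c}\|_R\le3\|\delta_H\|_R$.
\end{itemize}
The Group Stabil condition of \cite{BLG} contains an additive slack, and implies (GS) by homogeneity. If $X^T\beta^*$ stays in a compact interval of $\mathrm{Int}(\Theta)$, as in \cite{BLG}, then (H.2) holds for some $a,b,\sigma$. In the Gaussian linear model with unit variance it holds for every $\beta^*$, with $I=\R$ and $a=b=\sigma=1$.

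We use throughout the notation
$$\kappa=L^2\gamma/k,\qquad\Lambda=\log(2Gn).$$
Applying (GS) to a coordinate vector gives $k\le L^2$, so $\kappa\ge\gamma$. The letters $c,C$ denote positive universal constants, which may change from line to line unless they carry an index.

\subsection{\textbf{The Group Lasso and the Entropic net}}

Let $\psi_I$ be the $C^2$ function that equals $\psi$ on $I$ and is quadratic on each component of $\R\setminus I$. Then $a\le\psi_I''\le b$ on $\R$. We consider measurable minimizers
\begin{equation}\label{eq:est}
\hat\beta\in\underset{\beta\in\R^p}{\operatorname{argmin}}\ \Big\{\frac1n\sum_{i=1}^n\big[\psi_I(X_i^T\beta)-Y_iX_i^T\beta\big]+r\sum_{g=1}^G\varphi\big(\sqrt{d_g}\,\|\beta^g\|_2\big)\Big\}.
\end{equation}
The choice $\varphi(t)=t$ gives the \emph{Group Lasso}. In the Gaussian model $\psi_I=\psi$, and this is the usual penalized least squares estimator. The \emph{Entropic net} is defined by
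\begin{equation}\label{eq:phi}
\varphi(0)=0,\qquad\varphi'(t)=1+\frac{\min\{\log(1+t/v),\Lambda\}}{4\Lambda},\qquad v=\frac{r}{aL^2G}.
\end{equation}
For $t\le(2Gn-1)v$ this means $\varphi(t)=t+[(v+t)\log(1+t/v)-t]/(4\Lambda)$. The penalty is convex, it keeps the singularity at the origin, and its slope stays between $1$ and $5/4$. The estimator uses $I$, $a$, $L$ and $r$. It does not use $\gamma$, $k$ or the size of $\beta^*$.

In both cases the objective is convex and coercive, so minimizers exist. The fitted values $X_i^T\hat\beta$ are unique because $\psi_I$ is strictly convex.

\section{\textbf{Main Results}}\label{s:main}

\subsection{\textbf{Estimation and prediction bounds for the Entropic net}}

In Propositions \ref{prop:cert}--\ref{prop:in} we assume (H.1), (H.2), (GS) and, for some $A\ge2$ and a large enough universal constant $C_0$,
\begin{equation}\label{eq:cond}
n\ge C_0A\kappa\Lambda,\qquad r\ge C_0\,\sigma L\sqrt{A\Lambda/n}.
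\end{equation}
For $z$ supported on $H$, define the events
\begin{align*}
\mathcal A&=\Big\{\forall\delta:\ \frac1n\sum_{i=1}^n\varepsilon_iX_i^T\delta\le r\sqrt{\gamma/k}\,\|\delta\|_n+\frac r8\|\delta_{H^c}\|_R\Big\},\\
\mathcal B&=\Big\{\forall\delta:\ \|\delta_H\|_n^2\ge\frac k2\|\delta_H\|_2^2\Big\},\\
\mathcal C(z)&=\Big\{\forall\delta:\ |z^T\delta|\le7\sqrt{\gamma/k}\,\|\delta\|_n+\frac12\|\delta_{H^c}\|_R\Big\}.
\end{align*}
An empirical compatibility condition would amount to $\mathcal C(z)$ for all $|z|_*\le1$ at once. We only need one $z$ at a time.

\begin{prop}\label{prop:cert}
For each fixed $z$ supported on $H$ with $|z|_*\le1$, we have $\PP(\mathcal B\cap\mathcal C(z))\ge1-e^{-cn/\kappa}$.
\end{prop}

Let $z_0$ be the gradient at $\beta^*$ of $\beta\mapsto\sum_{g\in H}\varphi(\sqrt{d_g}\|\beta^g\|_2)$. It is deterministic and $|z_0|_*\le5/4$. Put
$$\mathcal E=\mathcal A\cap\mathcal B\cap\mathcal C(4z_0/5),\qquad\rho^2=\frac{r^2\gamma}{a^2k}.$$

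\begin{prop}\label{prop:event}
We have $\PP(\mathcal E)\ge1-(2Gn)^{-A}$.
\end{prop}

On this event, both estimators fit the observed covariates at the oracle rate.

\begin{prop}\label{prop:in}
On $\mathcal A\cap\mathcal C(4z_0/5)$, for either choice of $\varphi$, the error $\delta=\hat\beta-\beta^*$ satisfies
$$\|\delta\|_n\le20\rho,\qquad\|\delta_{H^c}\|_R\le200\sqrt{\gamma/k}\,\rho.$$
\end{prop}

\begin{proof}
Compare the objective at $\hat\beta$ and at $\beta^*$. Since $\psi_I''\ge a$, the penalty is convex and $\varphi(t)\ge t$,
$$\frac a2\|\delta\|_n^2+rz_0^T\delta+r\|\delta_{H^c}\|_R\le\frac1n\sum_i\varepsilon_iX_i^T\delta.$$
The two events turn this into $\frac a2\|\delta\|_n^2+\frac r4\|\delta_{H^c}\|_R\le10r\sqrt{\gamma/k}\,\|\delta\|_n$, which gives both bounds.
\end{proof}

The two estimators differ at a new observation. For the Entropic net nothing is lost.

\begin{theorem}\label{th:net}
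Assume (H.1), (H.2), (GS), \eqref{eq:cond} and $n\ge(b/a)\kappa\Lambda$. Let $\hat\beta$ be the Entropic net. Then $\PP(\mathcal E)\ge1-(2Gn)^{-A}$ and
$$\E\big[\one_{\mathcal E}\|\hat\beta-\beta^*\|_\Sigma^2\big]\le C\,\frac{r^2\gamma}{a^2k},\qquad\E\big[\one_{\mathcal E}\|\hat\beta-\beta^*\|_R^2\big]\le C\Big(\frac{r\gamma}{ak}\Big)^2.$$
In particular, for the smallest $r$ allowed by \eqref{eq:cond} and any $\alpha\in(0,1)$, with probability at least $1-\alpha-(2Gn)^{-A}$,
$$\|\hat\beta-\beta^*\|_\Sigma^2\le\frac{CA}{\alpha}\,\frac{\sigma^2L^2}{a^2k}\,\frac{\gamma\log(2Gn)}{n}.$$
\end{theorem}

When $G\ge n$ these are the rates of \cite{BLG}, with constants that do not involve $\|\beta^*\|_R$. The matrix $\Sigma$ may be singular, and its largest eigenvalue may be of order $p$.

\subsection{\textbf{The exact rate of the Lasso and the Group Lasso}}

For the Group Lasso we pass from the sample to the population by a uniform inequality.

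\begin{prop}\label{prop:transfer}
Assume (H.1), (GS) and $n\ge C_0A\kappa\Lambda$ with $A\ge2$. With probability at least $1-4n^{-A}$, for all $\delta\in\R^p$,
$$\|\delta\|_\Sigma^2\le C\|\delta\|_n^2+CAL^2\,\frac{\log(2G)\log n}{n}\,\|\delta_{H^c}\|_R^2.$$
\end{prop}

Propositions \ref{prop:event}, \ref{prop:in} and \ref{prop:transfer} together give the following bound.

\begin{theorem}\label{th:upper}
Assume (H.1), (H.2), (GS) and \eqref{eq:cond}. With probability at least $1-5n^{-A}$, every Group Lasso solution of \eqref{eq:est} satisfies
$$\|\hat\beta-\beta^*\|_\Sigma^2\le C\,\frac{r^2\gamma}{a^2k}\Big(1+\frac{A\kappa\log(2G)\log n}{n}\Big).$$
\end{theorem}

The last factor is bounded when $n\ge\kappa\log(2G)\log n$. The next theorem shows that below this sample size it cannot be removed, either by tuning or by adding a ridge penalty.

\begin{theorem}\label{th:lower}
There are universal constants $\gamma_0,c,C$ with the following property. Let $m,d,G,n$ be positive integers such that
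$$\gamma=md\ge\gamma_0,\qquad\gamma^{10}\le G\le\exp(\gamma^{1/4}),\qquad\tau:=\frac{\gamma\log G}{n}\le1.$$
There exist a distribution of $X$, with $G$ groups of size $d$, and a vector $\beta^*$, with $m$ active groups, such that
$$\|X\|_\infty\le3,\qquad\|\delta\|_\Sigma^2\ge\tfrac1{20}\|\delta_H\|_2^2\quad\text{for all }\delta\in\R^p,$$
and such that the following holds in the model $Y=X^T\beta^*+\varepsilon$, with $\varepsilon\sim N(0,1)$ independent of $X$. With probability at least $0.9$, for all $r,t\ge0$ not both zero, every minimizer $\hat\beta$ of
\begin{equation}\label{eq:en}
\frac1{2n}\sum_{i=1}^n(Y_i-X_i^T\beta)^2+r\|\beta\|_R+t\|\beta\|_2^2
\end{equation}
satisfies
$$\|\hat\beta-\beta^*\|_\Sigma^2\ge c\,\tau(1+\tau\log\gamma).$$
If $\tau\log\gamma\ge C$, it also satisfies $\|(\hat\beta-\beta^*)_H\|_2^2\ge c\,\tau^2\log\gamma$.
\end{theorem}

The statement is simultaneous in $(r,t)$, so it covers cross-validation and every other data-driven tuning. For $d=1$ it concerns the ordinary Lasso and Elastic net.

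\begin{corollary}\label{cor:threshold}
Consider Gaussian linear models with unit variance and groups of equal size that satisfy (H.1) with $L=3$ and (GS) with $k=1/20$. Let $\gamma\to\infty$, with $\gamma^{10}\le G\le\exp(\gamma^{1/4})$ and $C\gamma\log G\le n\le G$.
\begin{enumerate}
\item The worst-case median prediction error of the optimally tuned Group Lasso has order $\tau(1+\tau\log\gamma)$. The same is true of \eqref{eq:en}.
\item These estimators can be tuned to be uniformly consistent in prediction if and only if $n/(\gamma\log G\sqrt{\log\gamma})\to\infty$.
\item The Entropic net, tuned as in Theorem \ref{th:net}, is uniformly consistent in prediction whenever $n/(\gamma\log G)\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\kappa=180\gamma$ and $\Lambda\le3\log G$. Also $\log n\le2\log\gamma+\log(1/\tau)$, so $\tau\log n\le2\tau\log\gamma+1$. Apply Theorems \ref{th:net} and \ref{th:upper} with $A=2$ and the smallest allowed $r$, together with Theorem \ref{th:lower}.
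\end{proof}

For example, take $G=\gamma^{10}$ and $\tau\asymp(\log\gamma)^{-1/4}$ in Theorem \ref{th:lower}. The prediction error and the squared error on the active coefficients then tend to infinity along the whole Elastic net path. For the Entropic net both tend to zero in probability.

The mechanism is as follows. For every tuning, the inactive coefficients carry a norm $R\gtrsim\gamma\sqrt{\log G/n}$, either to offset shrinkage or to fit noise. A norm penalty is indifferent to how this amount is shared among nearly equivalent covariates. A tiny preference can therefore make the selected covariates agree on about $\log G$ points that the sample has missed. Each such point may have probability of order $\log\gamma/n$, which produces an error $R^2\log G\log\gamma/n$. The entropy term makes this concentration costly.

The inactive covariates in the example are strongly correlated. Theorem \ref{th:lower} therefore says nothing about isotropic designs, or about eigenvalue conditions imposed on all supports. It does show that, under (H.1) and (GS) alone, the product $\gamma\log G$ in \cite{BLG} cannot be replaced for the Group Lasso by the sum $\gamma+m\log G$ known for well-conditioned groups \cite{HZ,LPVT}.

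\section{\textbf{Applications and extensions}}\label{s:app}

\subsection{\textbf{The Entropic net for Poisson regression}}

Suppose that $Y$ is Poisson with mean $\exp(X^T\beta^*)$ and that $|X^T\beta^*|\le T$ almost surely. Take $I=[-T,T]$, $a=e^{-T}$ and $b=e^T$. For $|s|\le1$ we have $\E(e^{s\varepsilon}\mid X)\le\exp(e^Ts^2)$. With $s=e^{-T/2}$ this gives $\E(e^{s|\varepsilon|}\mid X)\le2e$, so (H.2) holds with $\sigma=4e^{T/2}$. Theorem \ref{th:net} becomes the following statement.

\begin{corollary}
In this model assume (H.1) and (GS). Let $A\ge2$, $n\ge\max(C_0A,e^{2T})\kappa\Lambda$ and $r=4C_0e^{T/2}L\sqrt{A\Lambda/n}$. There is an event $\mathcal E$ of probability at least $1-(2Gn)^{-A}$ such that the Entropic net satisfies
$$\E\big[\one_{\mathcal E}\|\hat\beta-\beta^*\|_\Sigma^2\big]\le CAe^{3T}\,\frac{L^2\gamma\log(2Gn)}{kn}.$$
\end{corollary}

The corresponding bound of \cite{BLG} contains a factor $e^{52LB}$, where $B\ge\|\beta^*\|_R$. One can always take $T=LB$, but $T$ may stay bounded while $B$ grows with $\gamma$.

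\subsection{\textbf{The sample size needed by any estimator}}

For groups of equal size and fixed $L,k,a,b$, Theorem \ref{th:net} asks for $n\gtrsim\gamma\log p$. An elementary argument shows that this cannot be improved in general. Related arguments for ungrouped signals appear in \cite{CP}.

\begin{prop}\label{prop:all}
Let $\gamma=md$ be a power of two and let $G=mK$ with an integer $K\ge4$, so that $p=Gd=\gamma K$. There is a design with values in $\{-1,1\}^p$ and $\Sigma$ equal to the identity such that, in the Gaussian linear model with $n\le\frac18\gamma\log_2p$, every estimator $\tilde\beta$ satisfies
$$\sup_{\beta^*}\PP\big(\|\tilde\beta-\beta^*\|_2\ge T\big)\ge1/4\qquad\text{for all }T>0.$$
The supremum is over parameters with at most $m$ active groups.
\end{prop}

\begin{proof}
Arrange the groups in $K$ blocks of $m$ groups. Draw a cell $l$ uniformly in $\{1,\dots,\gamma\}$ and independent uniform signs $\zeta_1,\dots,\zeta_K$. Let block $j$ of $X$ be $\zeta_j$ times row $l$ of a Hadamard matrix. Then $\Sigma$ is the identity, and the parameters supported on block $j$ give all regression functions $\zeta_jf(l)$. Let $T'=T\sqrt{2\gamma}$.

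If $\gamma\ge K$, then $n\le\frac14\gamma\log_2\gamma$. The number of unobserved cells has mean at least $\gamma4^{-n/\gamma}\ge\sqrt\gamma\ge2$, and its variance is at most its mean. So some cell is unobserved with probability at least $1/2$. Take $j=1$ and independent uniform values $f(l)=\pm T'$. Given the data, the value on the first unobserved cell is still uniform. The error is then at least $T'/\sqrt\gamma$ with conditional probability at least $1/2$.

If $K>\gamma$, then $n\le\frac14\gamma\log_2K$. Take $j$ uniform and $f=T'\one_{\{l=1\}}$. These $K$ parameters are at mutual distance $2T$. With probability at least $1/2$, cell $1$ contains at most $\frac12\log_2K$ observations. Given such covariates, the $K$ parameters produce at most $\sqrt K$ distinct laws for the responses. The conditional probability of an error less than $T$ is then at most $\sqrt K/K\le1/2$.
\end{proof}

\section{\textbf{Conclusion}}

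Bounded covariates and the population Group Stabil condition are enough for estimation at the rate $\gamma\log(Gn)/n$ from a number of observations of order $\gamma\log(Gn)$, in the models covered by (H.2). They are not enough for the Lasso, the Group Lasso or the Elastic net. In the Gaussian setting of Corollary \ref{cor:threshold}, the consistency threshold of these methods is larger by a factor $\sqrt{\log\gamma}$. We have not proved the lower bound for non-Gaussian responses. We also do not know whether the Entropic net satisfies its bound with exponentially high probability.

\appendix

\section{\textbf{Proof of Theorem \ref{th:net}}}\label{app:A}

In Appendices \ref{app:A} and \ref{app:B} we take $L=1$. This is no restriction: replace $(X,\beta,r,k,v)$ by $(X/L,L\beta,r/L,k/L^2,Lv)$. Then
$$|X|_*\le1,\qquad\|X_H\|_2\le\sqrt\gamma,\qquad\kappa=\gamma/k,\qquad\rho=r\sqrt\kappa/a,\qquad Gv=r/a.$$
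Since $\|\delta_{H^c}\|_n\le\|\delta_{H^c}\|_R$, on $\mathcal B$ we have, for all $\delta$,
\begin{equation}\label{eq:crude}
\sqrt\gamma\,\|\delta_H\|_2\le\sqrt{2\kappa}\,\big(\|\delta\|_n+\|\delta_{H^c}\|_R\big).
\end{equation}

We use the following form of Bernstein's inequality, due to Pinelis and Sakhanenko \cite{PS}. If $U_i$ are independent centered vectors in a Euclidean space with $\sum_i\E\|U_i\|_2^j\le j!\,S^2M^{j-2}/2$ for all $j\ge2$, then
\begin{equation}\label{eq:bern}
\PP\Big(\Big\|\sum_iU_i\Big\|_2>2(S\sqrt x+Mx)\Big)\le2e^{-x}\qquad(x>0).
\end{equation}
The hypothesis holds in particular if $\|U_i\|_2\le M$ and $\sum_i\E\|U_i\|_2^2\le S^2$.

\subsection{\textbf{The stability argument}}

Let $(X,Y)=(X_{n+1},Y_{n+1})$ be a new observation, with error $\varepsilon$. Let $\hat\beta^+$ minimize \eqref{eq:est} with the sum extended to $n+1$, keeping the factor $1/n$ and the same penalty. Put
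$$\delta=\hat\beta-\beta^*,\qquad\delta^+=\hat\beta^+-\beta^*,\qquad\Delta=\hat\beta^+-\hat\beta.$$

\medskip\noindent\textbf{Step 1: the enlarged sample.}
Let $\mathcal E^+$ be the event $\mathcal A\cap\mathcal C(4z_0/5)$ with all sums extended to $n+1$. It is invariant under permutations of the $n+1$ observations. We check in the proof of Proposition \ref{prop:event} that $\PP(\mathcal E^+)\ge1-(2Gn)^{-A}$. The proof of Proposition \ref{prop:in} applies unchanged to $\delta^+$ on $\mathcal E^+$. Since fitted values are unique, exchangeability gives
\begin{equation}\label{eq:exch}
\E\big[\one_{\mathcal E^+}(X^T\delta^+)^2\big]=\E\Big[\one_{\mathcal E^+}\frac1{n+1}\sum_{i\le n+1}(X_i^T\delta^+)^2\Big]\le400\rho^2.
\end{equation}
Let $\mathcal G=\mathcal E\cap\mathcal E^+\cap\mathcal C(X_H)$, where $\mathcal C(X_H)$ is formed with the first $n$ observations. As $X$ is independent of them and $|X_H|_*\le1$, Proposition \ref{prop:cert} applies conditionally on $X$. Hence
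\begin{equation}\label{eq:bad}
\PP(\mathcal E\setminus\mathcal G)\le(2Gn)^{-A}+e^{-cn/\kappa}\le n^{-2}\le\kappa^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 2: curvature on the inactive groups.}
Work on $\mathcal G$. Let $z$ and $z^+$ be the subgradients of $\sum_g\varphi(\sqrt{d_g}\|\beta^g\|_2)$ in the optimality conditions for $\hat\beta$ and $\hat\beta^+$. Subtract these conditions and multiply by $\Delta$. As $a\le\psi_I''\le b$, we get
\begin{equation}\label{eq:kkt}
a\|\Delta\|_n^2+r(z^+-z)^T\Delta\le\frac1n\big(|\varepsilon|+b|X^T\delta^+|\big)\,|X^T\Delta|.
\end{equation}
By convexity, each group contributes a nonnegative amount to $(z^+-z)^T\Delta$.

Write $\varphi(t)=t+\chi(t)$. For $t<(2Gn-1)v$, both $\chi''(t)$ and $\chi'(t)/t$ are at least $1/(4\Lambda(v+t))$. These are the eigenvalues of the Hessian of $u\mapsto\chi(\|u\|_2)$ at a point of norm $t$. For $g\notin H$ put $t_g=\sqrt{d_g}(\|\hat\beta^g\|_2+\|\hat\beta^{+g}\|_2)$. Proposition \ref{prop:in} gives
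$$\sum_{g\notin H}t_g\le400\,\kappa r/a<nr/a\le(2Gn-1)v.$$
The Hessian bound along the segment from $\hat\beta$ to $\hat\beta^+$, followed by the Cauchy--Schwarz inequality, yields
\begin{equation}\label{eq:curv}
r(z^+-z)^T\Delta\ge\frac r{4\Lambda}\sum_{g\notin H}\frac{d_g\|\Delta^g\|_2^2}{v+t_g}\ge\frac{r\|\Delta_{H^c}\|_R^2}{4\Lambda(Gv+\sum_{g\notin H}t_g)}\ge\frac{a\|\Delta_{H^c}\|_R^2}{1604\,\kappa\Lambda}.
\end{equation}

\medskip\noindent\textbf{Step 3: the new observation.}
On $\mathcal C(X_H)$ we have $|X^T\Delta|\le7\sqrt\kappa\|\Delta\|_n+\frac32\|\Delta_{H^c}\|_R$. By \eqref{eq:curv}, $(X^T\Delta)^2$ is therefore at most $C\kappa\Lambda/a$ times the left side of \eqref{eq:kkt}. It follows that on $\mathcal G$
$$|X^T\Delta|\le\frac{C\kappa\Lambda}{an}\big(|\varepsilon|+b|X^T\delta^+|\big).$$
Now use $\delta=\delta^+-\Delta$, the assumption $b\kappa\Lambda\le an$ and \eqref{eq:exch}:
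$$\E\big[\one_{\mathcal G}(X^T\delta)^2\big]\le C\rho^2+C\frac{\sigma^2}{a^2}\Big(\frac{\kappa\Lambda}n\Big)^2\le C\rho^2.$$
The last inequality follows from \eqref{eq:cond}.

\medskip\noindent\textbf{Step 4: conclusion.}
On $\mathcal E$, inequality \eqref{eq:crude} and Proposition \ref{prop:in} give $|X^T\delta|\le\sqrt\gamma\|\delta_H\|_2+\|\delta_{H^c}\|_R\le C\kappa\rho$. By \eqref{eq:bad}, the event $\mathcal E\setminus\mathcal G$ thus contributes at most $C\rho^2$. Since $\mathcal E$ and $\delta$ are independent of $X$,
$$\E\big[\one_{\mathcal E}\|\delta\|_\Sigma^2\big]=\E\big[\one_{\mathcal E}(X^T\delta)^2\big]\le C\rho^2.$$
Finally (GS) implies $\|\delta_H\|_R\le\max\{\sqrt\kappa\|\delta\|_\Sigma,\frac13\|\delta_{H^c}\|_R\}$. With Proposition \ref{prop:in} this gives $\E[\one_{\mathcal E}\|\delta\|_R^2]\le C\kappa\rho^2$. The last assertion of the theorem is Markov's inequality.\qed

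\subsection{\textbf{Proof of Proposition \ref{prop:cert}}}

The matrix Chernoff bound \cite{TRO} states the following. A sum of independent positive semidefinite $\gamma\times\gamma$ matrices of norm at most $M$, whose mean has smallest eigenvalue at least $\mu$, has smallest eigenvalue at least $\mu/2$ except with probability $\gamma e^{-\mu/(8M)}$. Taking $M=\gamma$ and $\mu=nk$ gives $\PP(\mathcal B^c)\le\gamma e^{-n/(8\kappa)}\le e^{-n/(16\kappa)}$.

We next put (GS) in dual form.

\begin{lem}\label{lem:dual}
For every $y$ supported on $H$ there are a linear function $f$ and a vector $w$ supported on $H^c$ such that
$$\E[f(X)X]=y+w,\qquad\E f(X)^2\le\|y\|_2^2/k,\qquad|w|_*\le|y|_*/3.$$
\end{lem}

\begin{proof}
The set of vectors $\E[f(X)X]-w$, with $f$ and $w$ subject to the two bounds, is convex and compact. Its support function at $\delta$ is
$$\|y\|_2\|\delta\|_\Sigma/\sqrt k+|y|_*\|\delta_{H^c}\|_R/3.$$
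If $\delta$ lies in the cone of (GS), the first term is at least $y^T\delta$. Otherwise the second term is. So the set contains $y$.
\end{proof}

Let $q=1/20$ and let $l_0$ be the least integer with $q^{l_0}\sqrt{2\kappa}\le1/20$. Then $l_0\le C\Lambda$. For $0\le l<l_0$ put
$$n_l=\lceil C_1\kappa+2^{-l}n/16\rceil,$$
where $C_1$ is a large universal constant. If $C_0$ is large compared with $C_1$, then $\sum_ln_l\le n/4$. Extend the sample to an infinite independent sequence. Starting from $y_0=z$, we construct vectors $y_l$ supported on $H$ with $\|y_l\|_2\le\sqrt\gamma\,q^l$.

\medskip\noindent\textbf{One round.}
Apply Lemma \ref{lem:dual} to $y_l$ to obtain $f_l$ and $w_l$, with $\E f_l^2\le\kappa q^{2l}$. Let $\bar f_l$ be $f_l$ clipped at $\pm40\kappa q^l$. Then $\E|f_l-\bar f_l|\le q^{l+1}/2$. Take the next $n_l$ unused observations, write $P_l$ for their empirical mean, and set
$$D_l=P_l[\bar f_l(X)X]-y_l-w_l.$$
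Accept this batch if
\begin{equation}\label{eq:accept}
\|(D_l)_H\|_2\le\sqrt\gamma\,q^{l+1},\qquad|D_l|_*\le2^lq^{l+1},\qquad P_l\bar f_l^2\le2\kappa q^{2l}.
\end{equation}
Otherwise discard it and try the next $n_l$ observations. After an acceptance, put $y_{l+1}=-(D_l)_H$.

We bound the probability of rejection given the past. Clipping uses at most half of each of the first two allowances in \eqref{eq:accept}. The vectors $q^{-l}\bar f_l(X)X_H/\sqrt\gamma$ and $q^{-l}\bar f_l(X)X^g/\sqrt{d_g}$ have norm at most $40\kappa$ and second moment at most $\kappa$. The variable $\bar f_l^2/(\kappa q^{2l})$ lies in $[0,1600\kappa]$ and has mean at most one. Apply \eqref{eq:bern} with $x=cn_l/\kappa$ for the first and third conditions, and with $x=c2^ln_l/\kappa$ for each group in the second. For a small universal $c$, the probability of rejection is at most
$$4e^{-cn_l/\kappa}+2Ge^{-c2^ln_l/\kappa}\le e^{-c_1n_l/\kappa},\qquad c_1=c/2.$$
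Here we used $n_l\ge C_1\kappa$ and $2^ln_l\ge n/16\ge C_0\kappa\Lambda/16$.

\medskip\noindent\textbf{Number of observations used.}
Let $N_l$ be the number of batches tried in round $l$, and let $s_l=c_1n_l/(2\kappa)$. We may assume $e^{s_l}\ge2$. Given the past,
$$\E e^{s_lN_l}\le\sum_{j\ge1}e^{s_lj}e^{-2s_l(j-1)}=\frac{e^{s_l}}{1-e^{-s_l}}\le e^{2s_l}.$$
By Markov's inequality and $\sum_ln_l\le n/4$, we have $\PP(\sum_ln_lN_l>n)\le e^{-c_1n/(4\kappa)}$.

\medskip\noindent\textbf{The certificate.}
Suppose that $\mathcal B$ holds and that at most $n$ observations were used. Summing the definitions of $D_l$ over the accepted batches gives
$$z=\sum_{l<l_0}P_l[\bar f_l(X)X]-\sum_{l<l_0}\big(w_l+(D_l)_{H^c}\big)+y_{l_0}.$$
Take the scalar product with $\delta$. By the Cauchy--Schwarz inequality and \eqref{eq:accept}, the first sum contributes at most
$$\sum_l\sqrt{2\kappa}\,q^l\sqrt{n/n_l}\,\|\delta\|_n\le4\sqrt{2\kappa}\sum_l(\sqrt2q)^l\,\|\delta\|_n\le6.5\sqrt\kappa\,\|\delta\|_n.$$
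We have $|y_0|_*\le1$, $|y_{l+1}|_*\le|D_l|_*$ and $\sum_l|D_l|_*\le q/(1-2q)=1/18$. So the second sum contributes at most $(\frac13+\frac43\cdot\frac1{18})\|\delta_{H^c}\|_R\le0.41\|\delta_{H^c}\|_R$. By \eqref{eq:crude} and the choice of $l_0$, the last term contributes at most $(\|\delta\|_n+\|\delta_{H^c}\|_R)/20$. Thus $\mathcal C(z)$ holds.\qed

\subsection{\textbf{Proof of Proposition \ref{prop:event}}}

Condition on covariates for which $\mathcal B$ holds. Let $\mathbf X$ be the design matrix and $\boldsymbol\varepsilon$ the vector of errors. Let $\Pi$ be the orthogonal projection onto the span of the active columns, and $W=\mathbf X-\Pi\mathbf X$. The active columns of $W$ vanish, so
\begin{equation}\label{eq:split}
\boldsymbol\varepsilon^T\mathbf X\delta\le\sqrt n\,\|\Pi\boldsymbol\varepsilon\|_2\|\delta\|_n+|W^T\boldsymbol\varepsilon|_*\|\delta_{H^c}\|_R.
\end{equation}
On $\mathcal B$ we have $\Pi_{ii}\le2\kappa/n$. Each column of $\mathbf X$ has norm at most $\sqrt n$. Hence the entries of $W$ are at most $1+\sqrt{2\kappa}\le3\sqrt\kappa$ in absolute value, and its columns have norm at most $\sqrt n$.

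Take $x=(A+2)\Lambda$, so that $9\kappa x\le n$. Apply \eqref{eq:bern} to $U_i=\varepsilon_iW_i^g/\sqrt{d_g}$, where $W_i$ is row $i$ of $W$, with $S=\sigma\sqrt n$ and $M=3\sigma\sqrt\kappa$. Apply it also to $U_i=\varepsilon_i\Pi e_i$, with $S=\sigma\sqrt\gamma$ and $M=\sigma\sqrt{2\kappa/n}$. Except with probability $2(G+1)e^{-x}$,
$$|W^T\boldsymbol\varepsilon|_*\le4\sigma\sqrt{nx},\qquad\|\Pi\boldsymbol\varepsilon\|_2\le4\sigma\sqrt{\gamma x}.$$
By \eqref{eq:cond} and \eqref{eq:split} these bounds imply $\mathcal A$. With Proposition \ref{prop:cert} we obtain
$$\PP(\mathcal E^c)\le e^{-cn/\kappa}+2(G+1)(2Gn)^{-A-2}\le(2Gn)^{-A}.$$
The events $\mathcal B$ and $\mathcal C(4z_0/5)$ remain true when a term is added to the sums. The argument above also applies to $n+1\le2n$ rows, with only a change of numerical constants. This gives the same bound for $\mathcal E^+$.\qed

\section{\textbf{Proof of Proposition \ref{prop:transfer}}}\label{app:B}

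We approximate each function by a greedy mirror descent and count the possible approximations. The descent estimate is that of the exponentiated gradient method \cite{KW}. Entropic descent is also used in \cite{BIK} to save a logarithm in the restricted isometry property.

Put $\lambda=\log(2G)$. Let $\mathcal K$ be the set of sums $\delta'+\delta''$ with $\delta'$ supported on $H$, $\gamma\|\delta'\|_2^2\le\lambda$ and $\|\delta''\|_R\le1$. For $\delta\in\mathcal K$ we have $(X^T\delta)^2\le5\lambda$. Let $J$ be the least multiple of $4$ exceeding $8(A+4)\log n$. We first show that, with probability at least $1-4n^{-A}$,
\begin{equation}\label{eq:K}
\|\delta\|_\Sigma^2\le16\|\delta\|_n^2+220J\lambda/n\qquad\text{for all }\delta\in\mathcal K.
\end{equation}

\medskip\noindent\textbf{Step 1: greedy approximation.}
Fix points $x_1,\dots,x_{2n}$ with $|x_i|_*\le1$, and define
$$\Psi(\theta)=\frac{\|\theta_H\|_2^2}{2\gamma}+\log\Big(\frac1G\sum_g\cosh\frac{\|\theta^g\|_2}{\sqrt{d_g}}\Big).$$
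The Hessian of $u\mapsto\cosh\|u\|_2$ is at most $\cosh\|u\|_2$ times the identity. Therefore
$$\Psi(\theta+y)\le\Psi(\theta)+\nabla\Psi(\theta)^Ty+|y|_*^2.$$
The logarithmic term of $\Psi$ is at least $|\theta|_*-\lambda$. So for $\delta\in\mathcal K$, the function $\Psi(\theta)-\theta^T\delta$ vanishes at $0$ and is at least $-3\lambda/2$ everywhere.

Start at $\theta_0=0$. Given $\theta_s$, put $u_s=\nabla\Psi(\theta_s)$ and $E_s=\max_i|x_i^T(u_s-\delta)|$. If $E_s\le1/n$, set $\theta_{s+1}=\theta_s$. Otherwise take a maximizing index $i$ and the power of two $\eta\in(E_s/4,E_s/2]$, and set
$$\theta_{s+1}=\theta_s-\eta\,\mathrm{sign}\big(x_i^T(u_s-\delta)\big)\,x_i.$$
Such a step decreases $\Psi(\theta)-\theta^T\delta$ by at least $\eta(E_s-\eta)\ge E_s^2/8$. Hence
\begin{equation}\label{eq:errors}
\sum_{s\le2n}E_s^2\le13\lambda.
\end{equation}
The step sizes lie between $1/(4n)$ and $\sqrt{13n}$, so each step has at most $n^4$ possible outcomes. Thus $u_s$ belongs to a set $\mathcal U_s$ of at most $n^{4s}$ vectors, which does not depend on $\delta$.

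\medskip\noindent\textbf{Step 2: a random half.}
Select $n$ of the $2n$ indices uniformly at random. By Hoeffding's inequality for sampling without replacement \cite{HOE}, a fixed set of $j$ indices contains fewer than $j/4$ selected ones with probability at most $e^{-j/8}$. For every $s$ with $j=(s+1)J\le2n$ and every $u\in\mathcal U_s$, apply this to the $j$ indices with the largest $|x_i^Tu|$, breaking ties by index. The total failure probability is at most $\sum_{s\ge0}n^{4s}e^{-(s+1)J/8}\le2n^{-A}$.

Suppose that there is no failure, and let $\delta\in\mathcal K$. Let $w_1\ge\dots\ge w_{2n}$ be the ordered values of $|x_i^T\delta|$, and $w'_1\ge\dots\ge w'_n$ the ordered selected values. Comparison with $u_s$ shows that $w_{(s+1)J}\le w'_{(s+1)J/4}+2E_s$. By monotonicity and \eqref{eq:errors},
\begin{equation}\label{eq:half}
\sum_jw_j^2\le Jw_1^2+J\sum_sw_{(s+1)J}^2\le8\sum_jw_j'^2+109J\lambda.
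\end{equation}

\medskip\noindent\textbf{Step 3: symmetrization.}
Join an independent sample of size $n$ to $X_1,\dots,X_n$. By exchangeability, \eqref{eq:half} holds for all $\delta\in\mathcal K$, with the original sample as the selected half, except with probability $2n^{-A}$. Suppose that some $\delta\in\mathcal K$ violates \eqref{eq:K}. The mean of $(X^T\delta)^2$ over the second sample has variance at most $5\lambda\|\delta\|_\Sigma^2/n$. By Chebyshev's inequality it is at least $\|\delta\|_\Sigma^2/2$ with conditional probability at least $1/2$. In that case \eqref{eq:half} fails. This proves \eqref{eq:K}.

\medskip\noindent\textbf{Step 4: use of (GS).}
By homogeneity, \eqref{eq:K} implies that for every decomposition $\delta=\delta'+\delta''$ with $\delta'$ supported on $H$,
$$\|\delta\|_\Sigma^2\le16\|\delta\|_n^2+\frac{220J}n\big(\gamma\|\delta'\|_2^2+\lambda\|\delta''\|_R^2\big).$$
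If $\delta$ lies in the cone of (GS), take $\delta'=\delta_H$. Then $\gamma\|\delta'\|_2^2\le\kappa\|\delta\|_\Sigma^2$, and this term is absorbed by the left side because $220J\kappa/n\le1/2$. Otherwise take $\delta'=0$, and note that $\|\delta\|_R\le\frac43\|\delta_{H^c}\|_R$.\qed

\section{\textbf{Proof of Theorem \ref{th:lower}}}

Throughout this section $\gamma$ is larger than a universal constant. Put
$$u=\Big\lfloor\frac{\log G}5\Big\rfloor,\qquad N=\lceil\gamma^{1/3}\rceil,\qquad\eta=\frac1{20\gamma nN},\qquad\omega=\frac\eta{100},\qquad\mu_0=\frac1{1000}\sqrt{\frac un}.$$
Then $\log\gamma\le u\le\gamma^{1/4}/5$ and $\gamma u/n\in[\tau/6,\tau/5]$. Define $\nu$ by $N(1-\nu)^n=2u$. Since $\gamma^{1/12}\le N/(2u)\le\gamma$,
\begin{equation}\label{eq:nu}
\frac{\log\gamma}{24n}\le\nu\le\frac{\log\gamma}n\le\frac1\gamma.
\end{equation}
For functions on the underlying probability space, $\|\cdot\|$ is the $L^2$ norm, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ are the empirical inner product and norm.

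\subsection{\textbf{Construction of the design}}

The first lemma uses a small-bias set in the sense of Naor and Naor \cite{NN}.

\begin{lem}\label{lem:pattern}
There is a symmetric set $\mathcal P\subset[-1,1]^N$, containing $0$ and with at most $35N^34^u$ elements, whose convex hull contains the unit $\ell_1$ ball and $\frac12\one_T$ for every $T\subset\{1,\dots,N\}$ of size $u$.
\end{lem}

\begin{proof}
Draw $16N^34^u$ independent uniform sign vectors $\pi$. For a nonempty set $S$, Hoeffding's inequality shows that the average of $\prod_{s\in S}\pi_s$ exceeds $2^{-u}/(2N)$ in absolute value with probability at most $2e^{-2N}$. Fix a draw for which this happens for no $S$. Let $\mathcal P$ consist of these vectors, their negatives, the signed coordinate vectors and $0$.

Weight each drawn vector by $\prod_{s\in T}(1+\pi_s)\ge0$. Expanding the product shows that the average weight is at least $1/2$. It also shows that the weighted mean of $\pi_s$ is at most $1/N$ in absolute value for $s\notin T$. The weighted mean vector is therefore $\one_T+e$ with $\|e\|_1\le1$. Average it with $-e$.
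\end{proof}

The probability space has four disjoint parts.
\begin{itemize}
\item $\Omega_1$ has probability $1/4$. On it, the active covariates $X_H\in\R^\gamma$ are independent uniform signs. They vanish elsewhere.
\item $\Omega_2$ is a single point of probability $1/\gamma$.
\item $\Omega_3$ has probability $3/4-1/\gamma-N\nu\ge1/2$. On it we draw a uniform cell $l\in\{1,\dots,u\}$ and independent uniform signs $\zeta_1,\dots,\zeta_\gamma$.
\item $\Omega_4=\{1,\dots,N\}$ consists of $N$ rare points, each of probability $\nu$.
\end{itemize}
View each $\pi\in\mathcal P$ as a function that vanishes outside $\Omega_4$, and let
$$\mathcal F=\{\one_{\Omega_2}\}\cup\big\{\vartheta_l\,\zeta_j\one_{\Omega_3}:\ \vartheta\in\{-1,1\}^u,\ 1\le j\le\gamma\big\}.$$
For a function $w$ vanishing on $\Omega_1$, write $w_2$ for its value on $\Omega_2$, $w_3=w\one_{\Omega_3}$ and $w_4=w\one_{\Omega_4}$. Let $\one\in\R^\gamma$ be the vector of ones, and $o_s=(e_{2s-1}-e_{2s})/\sqrt2$ for $s\le N$. The $o_s$ are orthonormal and orthogonal to $\one$. Define the linear maps
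$$\alpha(w)=2w_2+\eta\sum_{s=1}^Nw_4(s),\qquad V(w)=\frac{\alpha(w)}\gamma\one+\sqrt\nu\sum_{s=1}^Nw_4(s)\,o_s.$$
We have $|w_2|\le\sqrt\gamma\|w\|$ and $\eta\sum_s|w_4(s)|\le\eta\sqrt{N/\nu}\,\|w\|\le\|w\|$. Hence
\begin{equation}\label{eq:V}
\|w_4\|\le\|V(w)\|_2\le4\|w\|,\qquad\one^TV(w)=\alpha(w).
\end{equation}
For each $(f,\pi)\in\mathcal F\times\mathcal P$, form an inactive group from $d$ copies of the covariate
$$Z_{f,\pi}=f+\pi+X_H^TV(f+\pi).$$
This uses at most $C\gamma^28^u\le CG^{0.62}\le G-m$ groups. The covariates of the remaining groups are zero. Outside $\Omega_1$ we have $|Z_{f,\pi}|\le1$, and on $\Omega_1$ we have $|Z_{f,\pi}|\le2+\eta N+N\sqrt{2\nu}\le3$.

For $\delta\in\R^p$, let $x_{f,\pi}$ be the sum of its coefficients in the group $(f,\pi)$. Put $w_x=\sum x_{f,\pi}(f+\pi)$ and $y=\delta_H+V(w_x)$. Then
\begin{equation}\label{eq:dec}
X^T\delta=X_H^Ty+w_x,\qquad\|\delta\|_\Sigma^2=\tfrac14\|y\|_2^2+\|w_x\|^2.
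\end{equation}
By \eqref{eq:V}, $\|\delta_H\|_2\le\|y\|_2+4\|w_x\|\le\sqrt{20}\,\|\delta\|_\Sigma$. This proves the two claims on the design.

Since $\mathcal P$ is symmetric, the functions $\pm(f+\pi)$ form the sum of the sets $\pm\mathcal F$ and $\mathcal P$. So for every $R\ge0$,
\begin{equation}\label{eq:product}
\{w_x:\|x\|_1\le R\}=R\conv(\pm\mathcal F)+R\conv(\mathcal P).
\end{equation}
Finally take $\beta^*_H=\beta_0\one$, where the large number $\beta_0$ is fixed below.

\subsection{\textbf{The favorable event}}

Let $n_2$ be the number of observations in $\Omega_2$, $n_{3,l}$ the number in cell $l$ of $\Omega_3$, and $n_{4,s}$ the number at the rare point $s$. Let $\xi_{l,j}$ be $1/n$ times the sum of $\varepsilon_i\zeta_{i,j}$ over the observations in cell $l$. We claim that the following hold together with probability at least $0.9$.
\begin{enumerate}
\item[(E1)] $\|\varepsilon\|_n^2\le2$, $\|\frac1n\sum_i\varepsilon_iX_{i,H}\|_2\le\sqrt\gamma\mu_0$, and the matrix $\frac1n\sum_iX_{i,H}X_{i,H}^T$ has smallest eigenvalue at least $1/8$.
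\item[(E2)] $n_2\le2n/\gamma$ and $|\langle\varepsilon,\one_{\Omega_2}\rangle_n|\le n^{-1/2}$.
\item[(E3)] $\|w_3\|_n\le C\|w_3\|$ for all $w$ in the span of $\mathcal F$. Moreover $\max_j\sum_l|\xi_{l,j}|\le3\sqrt{u/n}$ and $\sum_{l,j}|\xi_{l,j}|\ge2.5\gamma\mu_0$.
\item[(E4)] The set $\mathcal M$ of unobserved rare points has between $u$ and $3u$ elements, and
$$\sum_{s\notin\mathcal M}\frac1{n_{4,s}}\Big(\sum_{i\text{ at }s}\varepsilon_i\Big)^2\le2N.$$
\end{enumerate}
We check that the last inequality of (E3) fails with probability at most $0.02+o(1)$, and that the other statements fail with probability $o(1)$, uniformly as $\gamma\to\infty$.

Since $n\ge5\gamma u$, Chernoff's bound gives $n_2\le2n/\gamma$, at least $n/5$ observations in $\Omega_1$, and $n/(4u)\le n_{3,l}\le2n/u$ for all $l$. An $n'\times\gamma$ matrix of independent signs has all its singular values within $C\sqrt\gamma$ of $\sqrt{n'}$, except with probability $2e^{-\gamma}$ \cite[Theorem 5.39]{VER}. Applied on $\Omega_1$, this gives the eigenvalue bound in (E1). Applied on each cell, it gives the first part of (E3). The remaining parts of (E1) and (E2) follow from the inequalities of Markov and Chebyshev.

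Given the covariates, $\max_j\sum_l|\xi_{l,j}|$ is the maximum of $\gamma2^u\le e^{2u}$ centered Gaussian variables of variance at most $1/n$. This gives the second part of (E3). Each $\xi_{l,j}$ has standard deviation at least $1/(2\sqrt{un})$, so $|\xi_{l,j}|<0.005/\sqrt{un}$ with probability at most $0.01$. By Markov's inequality, with probability at least $0.98$ this happens for at most half of the $\gamma u$ pairs. This gives the third part.

The variable $|\mathcal M|$ has mean $2u$. Its variance is at most $2u$, because the events that two rare points are missed are negatively correlated. The sum in (E4) is conditionally chi-squared with at most $N$ degrees of freedom. So (E4) follows from Chebyshev's inequality.

The rest of the proof is deterministic on this event, which does not depend on $r$, $t$ or $\beta_0$.

\subsection{\textbf{The optimality condition}}

Let $\hat\beta$ minimize \eqref{eq:en}, and put $\delta=\hat\beta-\beta^*$. If $\|\delta_H\|_2^2>\gamma$, both conclusions hold, since $\tau\le1$ and $\|\delta\|_\Sigma^2\ge\gamma/20$. So assume $\|\delta_H\|_2\le\sqrt\gamma$.

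Within an inactive group, the coefficients of a minimizer are equal, and they vanish if the covariates are zero. The penalty on the inactive groups is therefore $r\|x\|_1+(t/d)\|x\|_2^2$. Put
$$\mu=r+2t\beta_0>0.$$
Suppose $\beta_0\ge8\sqrt\gamma$. On the ball $\|\beta_H-\beta^*_H\|_2\le2\sqrt\gamma$, the penalty on the active groups is differentiable, with gradient
\begin{equation}\label{eq:grad}
\mu\one+e,\qquad\|e\|_2\le4\sqrt\gamma\,\mu/\beta_0.
\end{equation}
Indeed $\sqrt d\,\beta^g/\|\beta^g\|_2$ is within $2\|\beta^g-\beta^{*g}\|_2/\beta_0$ of the vector of ones.

Compare $\hat\beta$ with the vector equal to $\hat\beta_H-\one$ on $H$ and to zero elsewhere. The loss of this vector is at most $\|\varepsilon\|_n^2+4\gamma^2\le5\gamma^2$. By \eqref{eq:grad}, its penalty is smaller than that of $\hat\beta$ by at least $\mu\gamma/2$. Thus $\frac12\|\varepsilon-X^T\delta\|_n^2+\mu\gamma/2\le5\gamma^2$, which gives
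\begin{equation}\label{eq:apriori}
\mu\le10\gamma,\qquad\|\delta_{H^c}\|_n\le6\gamma.
\end{equation}
There are only finitely many possible design matrices. So there is a deterministic number $Q$, independent of $\beta_0$, with the following property: every combination of the $Z_{f,\pi}$ of empirical norm at most $6\gamma$ agrees on the sample with one whose coefficients have $\ell_1$ norm at most $Q$. The vector $x$ minimizes the inactive penalty among vectors giving the same values on the sample. Hence $\|x\|_2\le Q$. We now fix
$$\beta_0=(Q+16\sqrt\gamma)/\omega.$$

Write $w=w_x$ and $R=\|x\|_1$. Take any $x'$ and put $w'=w_{x'}$. Move $x$ in the direction $x'-x$, and move $\hat\beta_H$ in the direction $-V(w'-w)$. By \eqref{eq:dec}, the fitted function moves in the direction $w'-w$. By \eqref{eq:V} and \eqref{eq:grad}, the derivative of the active penalty is at most $-\mu\alpha(w'-w)+16\sqrt\gamma\mu\|x'-x\|_1/\beta_0$. That of the inactive ridge term is at most $Q\mu\|x'-x\|_1/\beta_0$. The derivative of the objective is nonnegative, so
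\begin{equation}\label{eq:var}
\langle\varepsilon-w,w'-w\rangle_n+\mu\,\alpha(w'-w)\le r(\|x'\|_1-R)+\omega\mu\|x'-x\|_1.
\end{equation}
The right side is always at most $1.1\mu\|x'-x\|_1$. It is at most $2\omega\mu R$ when $\|x'\|_1\le R$.

\subsection{\textbf{The inactive coefficients are large for every tuning}}

Let $\bar\mu=\max(\mu,\mu_0)$. We show that
\begin{equation}\label{eq:R}
R\ge c\gamma\bar\mu\qquad\text{and}\qquad\|\delta\|_\Sigma^2\ge c\tau.
\end{equation}

Suppose first that $\mu\ge\mu_0$. Apply \eqref{eq:var} after adding $1$ to the coordinate $(\one_{\Omega_2},0)$ of $x$. Since $\alpha(\one_{\Omega_2})=2$, (E2) gives
$$\frac{n_2}nw_2\ge0.9\mu-n^{-1/2}\ge\mu/2.$$
Therefore $R\ge w_2\ge\gamma\mu/4$, and $\|\delta\|_\Sigma^2\ge w_2^2/\gamma\ge c\tau$.

Suppose next that $\mu<\mu_0$. Let $f_j\in\mathcal F$ be the function equal to $\mathrm{sign}(\xi_{l,j})\zeta_j$ on cell $l$, and let $F=\sum_jf_j$. Then $\alpha(F)=0$ and $\|F\|\le\sqrt\gamma$. By (E3), $\langle\varepsilon,F\rangle_n\ge2.5\gamma\mu_0$. Apply \eqref{eq:var} after adding $1$ to each of the $\gamma$ coordinates $(f_j,0)$. We get
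$$\langle w_3,F\rangle_n\ge2.5\gamma\mu_0-1.1\gamma\mu\ge\gamma\mu_0.$$
By the Cauchy--Schwarz inequality and (E3), $\|w_3\|_n^2\ge c\gamma\mu_0^2$, and hence $\|\delta\|_\Sigma^2\ge\|w_3\|^2\ge c\tau$. By \eqref{eq:product}, the function $w'=w-w_3$ has a representation with $\|x'\|_1\le R$. So \eqref{eq:var} and (E3) give
$$\|w_3\|_n^2\le\langle\varepsilon,w_3\rangle_n+2\omega\mu R\le4R\sqrt{u/n}.$$
It follows that $R\ge c\gamma\mu_0$. This proves \eqref{eq:R}.

\subsection{\textbf{The error at the unobserved points}}

If $\tau\log\gamma\le1$, the theorem follows from \eqref{eq:R}. Assume the contrary. Then $R\ge c\sqrt{\gamma\tau}\ge c\sqrt{\gamma/\log\gamma}\ge100N$.

We first show that $w_4$ is small at the observed rare points. By \eqref{eq:product} we may apply \eqref{eq:var} with $w'=w-w_4$ and $\|x'\|_1\le R$. Using $|w_4|\le R$, \eqref{eq:apriori} and the choice of $\eta$, we obtain
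$$\|w_4\|_n^2-\langle\varepsilon,w_4\rangle_n\le\mu(\eta N+2\omega)R\le R/n.$$
Let $S=\sum_sn_{4,s}w_4(s)^2$. By (E4) and the Cauchy--Schwarz inequality, $S\le\sqrt{2NS}+R$, so $S\le2N+2R$. The restriction $w^{\mathrm{obs}}$ of $w_4$ to the observed rare points therefore satisfies
$$\sum_s|w^{\mathrm{obs}}(s)|\le\sqrt{NS}\le R/2.$$

Choose $T\subset\mathcal M$ with $|T|=u$. By Lemma \ref{lem:pattern}, $w^{\mathrm{obs}}+\frac R4\one_T$ belongs to $R\conv(\mathcal P)$. So \eqref{eq:product} allows us to apply \eqref{eq:var} with
$$w'=w-w_4+w^{\mathrm{obs}}+\tfrac R4\one_T,\qquad\|x'\|_1\le R.$$
The function $w'-w$ vanishes on the sample, so the first term of \eqref{eq:var} is zero. What remains is
$$\mu\eta\Big(\frac{Ru}4-\sum_{s\in\mathcal M}w_4(s)\Big)\le2\omega\mu R=\frac{\mu\eta R}{50}.$$
Since $\mu\eta>0$, this gives $\sum_{s\in\mathcal M}w_4(s)\ge Ru/5$. By the Cauchy--Schwarz inequality, $|\mathcal M|\le3u$, \eqref{eq:nu} and \eqref{eq:R},
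\begin{equation}\label{eq:spike}
\|w_4\|^2\ge\nu\,\frac{(Ru/5)^2}{3u}\ge c\,(\tau\log\gamma)\,\gamma\bar\mu^2\ge c\,\tau^2\log\gamma.
\end{equation}
Together with \eqref{eq:dec} and \eqref{eq:R}, this proves the bound on the prediction error.

It remains to bound the error on the active coefficients. Their optimality condition reads
$$\Big(\frac1n\sum_iX_{i,H}X_{i,H}^T\Big)y=\frac1n\sum_i\varepsilon_iX_{i,H}-\mu\one-e.$$
By (E1) and \eqref{eq:grad}, $\|y\|_2\le24\sqrt\gamma\,\bar\mu$. When $\tau\log\gamma\ge C$, \eqref{eq:spike} shows that this is at most $\|w_4\|/2$. By \eqref{eq:V},
$$\|\delta_H\|_2\ge\|V(w)\|_2-\|y\|_2\ge\|w_4\|/2,$$
and \eqref{eq:spike} completes the proof.\qed

\end{document}
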